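# The speed limit of a many-segment soft crawler, and a spiking controller that reaches it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic balance predicts that a two-segment soft crawler is fastest when a spiking controller drives it at resonance, in phase with its strain rate. We prove a many-segment form of this principle for the exact nonlinear dynamics and against all controllers. The body is a uniform viscoelastic chain of $N$ masses with viscous constant $b$ and actuator forces bounded by $F$. Friction is strongly anisotropic, with forward threshold $\mu F$. Let $\mu\to0$ at fixed damping ratio, with $\mu^2N\to0$, and suppose that $\mu N\to\infty$ or that $2\mu N$ tends to a positive integer. Then the highest average speed is asymptotically $F/(6b\mu)$. A spiking phase-reset controller reaches this speed from every initial state, using fronts that bounce along the body at the speed of sound. Conversely, every controller that reaches it is asymptotically bang-bang, periodic with the body's fundamental period, and aligned with the local strain rate. The upper restriction on length is sharp in order: if $\mu^2N\to\infty$, a one-way square wave is asymptotically faster by a factor of at least $9/8$.

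**Index Terms:** Spiking control systems, soft robotics, optimal locomotion, resonance.

## I. Introduction

A compliant body stores the work of its actuators and carries it from one segment to another. A good gait exploits this, which makes it hard to say how fast a given soft robot could possibly move. Without that number, one cannot tell whether a bio-inspired controller is nearly optimal or merely adequate.

Arbelaiz, Franci, Leonard, Sepulchre and Bamieh [1] proposed a spiking controller for a two-segment crawler. Within a harmonic-balance approximation, they showed that the best relay threshold drives the body at its natural frequency and aligns the actuation with the strain rate. They call this *neuromechanical matching*. Shen et al. [2] had reached a related conclusion for sinusoidal forcing. Three questions remain. Does the principle survive without the approximation? Is spiking as good as every other kind of control? What happens in multi-segment bodies, which [1] identifies as a next step?

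Earlier optimality results for long crawlers restrict the gait or neglect inertia. Keller and Falkovitz [3] optimized travelling waves of a continuous worm. Peristaltic waves are optimal in inertia-free models with small deformations or weak actuation [4], [5], and optimal control of quasi-static chains with dry friction is studied in [6]. With inertia, convergence to a gait has been analyzed for prescribed shape changes [7]. Models of proprioceptive crawling [8] and of stiffness tuning in centipedes [9] support the role of body mechanics in coordination. To our knowledge, no earlier work determines the maximal speed of a many-segment elastic crawler with inertia over all bounded controls.

**Main Contributions.** We answer the three questions for a uniform chain with fixed damping ratio, in the limit of strong friction anisotropy. Here $\mu\to0$ is the ratio of forward friction to actuator strength.

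1. If $\mu^2N\to0$, no controller asymptotically exceeds the speed $F/(6b\mu)$ (Theorem IV.4).
2. A spiking feedback attains that speed from every initial state when $\mu N\to\infty$ or $2\mu N$ tends to a positive integer. It attains $8/9$ of it whenever $2\mu N\ge1$ (Theorem V.1, Corollary V.1).
3. If $N\to\infty$ and $\mu^2N\to0$, bang-bang actuation, resonance and matching are all *necessary* to attain it (Theorem VI.1).
4. If $\mu^2N\to\infty$, a different gait is strictly faster (Theorem VII.1).

The constant has a simple origin. Free ends turn the strain rate into the difference of two samples of one waveform. The extractable power is then governed by a classical inequality between mean difference and variance.

**Paper Structure.** §II collects preliminaries. §III introduces the body and the controller. §IV derives the speed limit, with supporting proofs in Appendix I. §V shows that the controller reaches it, with the proof in Appendix II. §VI and §VII treat necessity and very long bodies, with proofs in Appendices III and IV. §VIII concludes.

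## II. Mathematical Preliminaries

*a) Notation.* For a vector $z$ of length $N$ or $N-1$, let $[z]:=N^{-1}\sum_i z_i$. Products and functions of vectors act entrywise, $z^\pm:=\max(\pm z,0)$, and $\operatorname{sgn}0:=0$. For a vector signal, $\langle z\rangle:=T^{-1}\int_0^T[z(t)]\,dt$. For a scalar signal, $\langle\cdot\rangle$ is the time average.

We write $X\preceq Y$ if $X\le Y$ up to a term that vanishes as $T\to\infty$, with the parameters and the trajectory fixed. The constants $C,c>0$ depend only on the damping parameter $\nu$ of §III. The imaginary unit is $\mathbf i$. The difference matrix is $(Dv)_j:=v_{j+1}-v_j$, $1\le j<N$.

*b) Fejér means.* The Fejér kernel of order $M$ is $K(\theta):=\sum_{|k|\le M}K_ke^{\mathbf ik\theta}$, with $K_k:=1-|k|/(M+1)$. It satisfies $0\le K\le M+1$. Let $S$ be the $2\pi$-periodic sawtooth equal to $\pi-\theta$ on $(0,2\pi)$. The Fejér mean of the parabola $\theta(2\pi-\theta)/2$ is

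$$W(\theta):=\frac{\pi^2}{3}-2\sum_{k=1}^M\frac{K_k}{k^2}\cos k\theta. \tag{1}$$

Positivity of $K$ and Parseval's identity give

$$W\ge0,\qquad W''=K-1,\qquad \frac1{2\pi}\int_0^{2\pi}|W'-S|\le 2M^{-1/2}. \tag{2}$$

*c) Mean differences.* Let $\psi(y):=|y|-y^2$ for $|y|\le2$, and $\psi(y):=4-3|y|$ otherwise. Then $\psi$ is $3$-Lipschitz, concave on $[0,\infty)$, and at least $|y|-y^2$. The next lemma is a truncated, quantitative form of the bound of Gini's mean difference by $2/\sqrt3$ standard deviations [10].

**Lemma II.1 (Mean difference).** *For real $x_1,\dots,x_N$,*

$$\delta:=\frac16-\frac1{N^2}\sum_{j,l}\psi(x_j-x_l)\ \ge0 .$$

*For every $\eta>0$, the fraction of pairs $(j,l)$ with $|x_j-x_l|\le\eta$ is at most $6\eta+1/N+\delta/\eta^2$.*

*Proof.* See Appendix I.A. ∎

## III. The many-segment crawler: Dynamics & Control

### A. Dynamics of the body

We extend the body of [1] to $N\ge2$ masses, numbered from tail to head. With displacements $u_i$ and strains $s_j=u_{j+1}-u_j$,

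$$m\ddot u_i=\tau_i-\tau_{i-1}-\varphi_i,\qquad \tau_j=ks_j+b\dot s_j-f_j,\qquad \tau_0=\tau_N=0. \tag{3}$$

Here $\varphi_i$ is the friction force, and the actuator forces are measurable with $|f_j|\le F$. No other restriction is placed on the controller.

Take $m$, $\sqrt{m/k}$ and $F$ as units of mass, time and force, and set $\nu:=b/\sqrt{km}>0$. In the notation of [1], $\nu=\sqrt2\,\zeta$. From now on $k$ denotes a harmonic index. With $v$ the vector of velocities,

$$v'=-D^\top(s+\nu Dv-f)-\varphi,\qquad s'=Dv,\qquad |f_j|\le1. \tag{4}$$

Long sound waves travel one segment per unit time, and the fundamental period is $2N(1+O(N^{-2}))$. We write $a:=\nu s'$ for the scaled strain rate.

### B. Friction and speed

**Assumption 1 (Friction).** There are $A\ge\mu>0$ and $v_0\ge0$ such that each $\varphi_i$ is measurable, locally bounded, and satisfies

$$\varphi_i\le\mu,\qquad \varphi_iv_i\ge\mu(v_i-v_0)^++\tfrac A2(-v_i-v_0)^+ . \tag{5}$$

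We set $\Delta:=\mu/A$ and $v_1:=v_0+1/(2\nu A)$.

Both friction laws of [1] qualify.

- *Dry friction* equals $\mu$ for $v>0$, equals $-A$ for $v<0$, and lies in $[-A,\mu]$ at rest. It satisfies (5) with $v_0=0$.
- The *smooth law* can be written $\varphi=\mu(1-e^{-2y})/(1+\Delta e^{-2y})$, with $y=v/\epsilon_f$ and $\Delta=e^{-2n_f}$. It satisfies (5) with $v_0=\epsilon_f(1+n_f)$. Indeed, $\varphi v\ge0$ always, $(\mu-\varphi)v\le2\mu ve^{-2y}\le\mu\epsilon_f$ for $v>0$, and $\varphi\le-A/2$ for $v\le-v_0$.

Solutions exist for all time under either law; for dry friction see [11]. A *trajectory* is any locally absolutely continuous solution of (4) on $[0,\infty)$ that satisfies Assumption 1. Its upper and lower average speeds are

$$V^+:=\limsup_{T\to\infty}\langle v\rangle,\qquad V^-:=\liminf_{T\to\infty}\langle v\rangle .$$

For either law, $V^*$ denotes the supremum of $V^+$ over all initial states and controls. Our reference speed is

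$$V_0:=\frac1{6\nu\mu},\qquad\text{which is }\ \frac{F}{6b\mu}\ \text{ in dimensional units.} \tag{6}$$

**Assumption 2 (Strong anisotropy).** The parameters vary along a sequence with $\nu$ fixed, $\mu\to0$ and $\mu v_1\to0$.

For both laws this holds when $\Delta\to0$ with the other material parameters fixed.

### C. A spiking phase-reset controller

Choose positive integers $n$ and $M$, and let

$$\kappa:=\frac{\pi n}{N},\qquad T_0:=\frac{2\pi}{\kappa},\qquad \rho:=\frac{2\mu N}{n}=\frac{2\pi\mu}{\kappa}. \tag{7}$$

Put $d_k(j):=\sin(k\kappa j)$ and $\omega_k:=2\sin(k\kappa/2)$. The controller reads $M$ weighted sums of proprioceptive signals,

$$Z_k:=-\big[(s'/\omega_k+\mathbf is)\,d_k\big],\qquad 1\le k\le M, \tag{8}$$

and assigns to each phase $\theta$ the score

$$J(\theta):=-\sum_{k=1}^M\frac{K_k}{k^2}\,\Re\big(Z_ke^{-\mathbf ik\theta}\big). \tag{9}$$

It operates in cycles $I_r=[t_r,t_{r+1})$, with $t_0=0$.

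1. *Decision.* At time $t_r$, $\lceil T_0\rceil$ units with equally spaced phases compete. A unit with the largest score fires. Call its phase $\theta_r$.
2. *Pacemaker.* The spike resets a pacemaker, which then makes one revolution: $\vartheta(t):=\theta_r+2\pi(t-t_r)/|I_r|$. Its timing may be inexact. We require only $\big||I_r|-T_0\big|\le\varepsilon T_0$.
3. *Actuation.* Each actuator is a switch,

$$f_j=\operatorname{sgn}\big(\sin(\kappa j)\,(\cos\vartheta-\cos\kappa j)\big). \tag{10}$$

For $n=1$, the gait (10) has a single front. The segments behind it are driven to contract and those ahead of it to extend. The front runs from tail to head and back at the speed of sound, up to the timing error. For general $n$, the body splits into $n$ such cells, each the mirror image of its neighbours.

## IV. The speed limit

We begin with the balances of energy and momentum.

**Lemma IV.1 (Balances).** *Every trajectory satisfies $|v(t)|+|s(t)|=O(\sqrt t)$ as $t\to\infty$, and*

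$$\mu(\langle v\rangle-v_0)\le\langle\varphi v\rangle,\qquad \nu\langle\varphi v\rangle\preceq\langle fa-a^2\rangle\le\tfrac14, \tag{11}$$

$$\langle a^2\rangle\preceq1,\qquad \langle|\varphi|\rangle\preceq2\mu,\qquad \langle v^-\rangle\preceq v_1. \tag{12}$$

*Proof.* The energy $E=\frac12\sum v_i^2+\frac12\sum s_j^2$ obeys $E'/N=\nu^{-1}[fa-a^2]-[\varphi v]$, and $\varphi v\ge0$. With (5), this gives the growth bound, (11), and the bounds on $a$ and $v^-$. Finally, $[v]'=-[\varphi]$ implies $\langle\varphi\rangle\to0$, and $|\varphi|\le2\mu-\varphi$. ∎

By the growth bound, $V^\pm$ can be computed along any sequence of horizons with bounded gaps.

The value $1/4$ in (11) would require $a=f/2=\pm1/2$ everywhere. The free ends obstruct this.

**Definition IV.1 (Almost free signals).** Let $T$ be a multiple of $2N$. A signal $y(t)\in\mathbb R^{N-1}$ on $[0,T]$ is *$\delta$-free* if $\langle|y-y^\circ|\rangle\le\delta$ for some $y^\circ$ of the following form. On each window $[2Nr,2N(r+1))$,

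$$y_j^\circ(t)=R_r(t+j)-R_r(t-j),$$

where $R_r$ is measurable and $2N$-periodic.

On each window, $y^\circ$ is the strain rate of a freely vibrating rod.

**Lemma IV.2 (Passive responses are almost free).** *Let $T$ be a multiple of $2N$, let $g$ be locally bounded, and let $y=\nu Dp$, where*

$$p'=-D^\top(q+\nu Dp)+g,\qquad q'=Dp,\qquad p(0)=0,\quad q(0)=0. \tag{13}$$

*a) The signal $y$ is $C\sqrt N\langle|g|\rangle$-free, and*

$$\frac1T\int_0^{T-2N}\big[|y(t+2N)-y(t)|\big]\,dt\le C\sqrt N\langle|g|\rangle .$$

*b) Extend $y$ to an odd, $2N$-periodic function of $j$. For every integer $l\ge1$, the mean of $|y_{j+l}-2y_j+y_{j-l}|$ over one spatial period and over $[0,T]$ is at most $Cl\langle|g|\rangle$.*

*c) $\langle|y|\rangle\le CN\langle|g|\rangle$.*

*Proof.* See Appendix I.B. ∎

**Lemma IV.3 (Power of an almost free signal).** *If $y$ is $\delta$-free and $|f|\le1$, then*

$$\langle fy-y^2\rangle\le\tfrac16+3\delta-\langle|y|-fy\rangle .$$

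*Suppose that, along a sequence, $N\to\infty$, $\delta\to0$ and $\langle fy-y^2\rangle\ge\frac16-o(1)$. Then $\langle\mathbf 1_{|y|\le\eta}\rangle\le12\eta+o(1)$ for every fixed $\eta>0$, and $\langle|f-\operatorname{sgn}y|\rangle\to0$.*

*Proof.* See Appendix I.C. ∎

The actual strain rate need not be almost free, because the actuators can excite short waves. We therefore compare it with the response to friction alone, computed backward in time.

**Theorem IV.4 (Speed limit).** *Under Assumption 1, for every $N\ge2$ and every trajectory,*

$$V^+\le v_0+\min\Big\{CN,\ \ \frac{1+C\mu\sqrt N}{6\nu\mu},\ \ \frac1{4\nu\mu}\Big\}. \tag{14}$$

*Proof.* Fix a multiple $T$ of $2N$ and solve (13) with $g(t)=\varphi(T-t)$. Set $\tilde p(t)=p(T-t)$ and $\tilde q(t)=-q(T-t)$. These vanish at $t=T$ and satisfy

$$\tilde p'=-D^\top(\tilde q-\nu D\tilde p)-\varphi,\qquad \tilde q'=D\tilde p .$$

Let $P:=v\cdot\tilde p+s\cdot\tilde q$ and $\tilde E:=\frac12(\tilde p\cdot\tilde p+\tilde q\cdot\tilde q)$. Then

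$$P'=f\cdot D\tilde p-\varphi\cdot\tilde p-\varphi\cdot v,\qquad \tilde E'=\nu D\tilde p\cdot D\tilde p-\varphi\cdot\tilde p .$$

Integrate both identities and use $P(0)-\tilde E(0)\le E(0)$. With $y:=\nu D\tilde p$, this gives

$$\nu\langle\varphi v\rangle\le\langle fy-y^2\rangle+\frac{\nu E(0)}{NT}. \tag{15}$$

Time reversal preserves Definition IV.1: reverse the order of the windows and replace $R(\eta)$ by $-R(-\eta)$. By (12) and Lemma IV.2a), $y$ is therefore $C\mu\sqrt N$-free for large $T$. Lemma IV.3 and (11) give the middle bound in (14). The first bound follows from (15) and Lemma IV.2c). The last is (11). ∎

**Remark 1.** The bound $v_0+1/(4\nu\mu)$ uses only the energy balance, so it holds for arbitrary positive masses and stiffnesses. Under Assumption 2, no redesign of the masses and springs can asymptotically exceed $V_0$ by more than a factor $3/2$.

## V. Reaching the limit with spiking feedback

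**Theorem V.1 (Closed-loop speed).** *Let Assumption 1 hold, with $\rho\le2$, $2M\kappa(1+\nu)\le1$ and $\varepsilon\le1/2$. For every initial state and every admissible sequence of cycle durations, the controller of §III.C achieves*

$$V^-\ge\rho V_0\Big(2-\rho-C\big(M^{-1/2}+M^2\varepsilon+M^3\kappa(1+v_1)\big)\Big). \tag{16}$$

*Proof.* See Appendix II. ∎

The proof does not require convergence to a limit cycle. The score measures the correlation between the state and a nonnegative template motion. The actuators increase this correlation at a known rate, and friction and viscosity can remove it that fast only if the body moves fast. Resetting to the best score loses almost none of it, as in Lyapunov-based switching rules [12].

The leading factor $\rho(2-\rho)$ is largest at $\rho=1$. This is a matching condition in space: each cell should contain $1/(2\mu)$ segments.

**Corollary V.1 (The maximal speed).** *Let Assumption 2 hold for either friction law. Run the controller with $\varepsilon\to0$ and with $M\to\infty$ sufficiently slowly.*

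*a) Suppose that $\mu^2N\to0$, and that $\mu N\to\infty$ or $2\mu N$ tends to a positive integer. Then*

$$\boxed{\,V^*/V_0\to1.\,}$$

*With $n$ the integer nearest to $2\mu N$, the controller achieves $V^-/V_0\to1$, uniformly in the initial state.*

*b) If $2\mu N\ge1$, a suitable $n$ gives $V^-\ge(8/9-o(1))V_0$.*

*c) If $2\mu N\le1$, $N\to\infty$ and $v_1/N\to0$, then $n=1$ gives $V^-\ge(1-o(1))N/(3\nu)$. In particular, $V^*$ is of order $N$.*

*Proof.* In a), $\rho\to1$. In b), some $n$ gives $\rho\in[2/3,4/3]$. In c), $\rho\le1$ and $\rho V_0=N/(3\nu)$. In each case $\kappa(1+v_1)\to0$. Apply (16) and (14). ∎

**Remark 2.** The driven mode has relative bandwidth of order $\nu\kappa$, which tends to zero. The pacemaker does not need that precision. By (16), a prescribed fractional loss is met with $M$ and $\varepsilon$ that depend only on that loss and on $\nu$, once $\kappa(1+v_1)$ is small. Proprioception supplies the remaining accuracy.

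## VI. Spiking, resonance and matching are necessary

The next theorem applies to arbitrary controllers, whether continuous or switching, in feedback or in open loop.

**Theorem VI.1 (Structure of optimal gaits).** *Let Assumptions 1 and 2 hold, with $N\to\infty$ and $\mu^2N\to0$. Consider any sequence of trajectories with $V^-/V_0\to1$. Then:*

*a) (Spiking and matching)*

$$\limsup_{T\to\infty}\big\langle|f-\operatorname{sgn}s'|\big\rangle\to0 .$$

*b) (Resonance)*

$$\limsup_{T\to\infty}\big\langle|f(\cdot+2N)-f|+|s'(\cdot+2N)-s'|\big\rangle\to0 .$$

*Moreover, $s'$ is $o(1)$-free on all sufficiently long horizons that are multiples of $2N$.*

*Proof.* See Appendix III. ∎

By (11), the mean of $|s'|$ is at least $1/(6\nu)-o(1)$ here, so b) concerns a signal that does not vanish. At all but a vanishing fraction of times and segments, an optimal actuator is nearly saturated and pushes in the direction in which its segment is already deforming. This is the phase alignment of [1], now for the full signals rather than their first harmonics. Corollary V.1a) shows that such sequences exist.

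## VII. Very long bodies: a change of gait

A wave of length $1/\mu$ decays over a distance of order $1/\mu^2$. In a longer body, reflections no longer force the two directions of propagation to carry the same waveform.

**Theorem VII.1 (One-way waves).** *Let Assumptions 1 and 2 hold, with $\mu^2N\to\infty$. Apply the open-loop square wave*

$$f_j(t)=\operatorname{sgn}\sin\big(\kappa(t+j)\big),\qquad \kappa=4\pi\mu/3 .$$

*Then, from every initial state,*

$$V^-\ge\frac{3/16-o(1)}{\nu\mu}=\Big(\frac98-o(1)\Big)V_0 .$$

*Proof.* See Appendix IV. ∎

The hypothesis $\mu^2N\to0$ in Corollary V.1a) therefore cannot be replaced by any condition that allows $\mu^2N\to\infty$.

## VIII. Conclusion & Perspectives

For uniform chains with strong friction anisotropy, in the range of lengths of Corollary V.1a), the maximal speed is asymptotically $F/(6b\mu)$. Mass and stiffness set the rhythm of the gait but not its speed to leading order. Spiking feedback attains the limit, and every controller that does so shares its bang-bang, resonant and matched structure.

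Several questions remain. We have not determined the exact constant when $2\mu N$ tends to a non-integer, or when $\mu^2N$ stays away from zero. For $\mu^2N\to\infty$, the limit points of $\nu\mu V^*$ lie in $[3/16,1/4]$. We have not shown that the optimal waveform is unique. Our controller uses ideal switches and $M$ body-wide measurements, and a nearest-neighbour circuit realization would be valuable. Finally, the model places no bound on strain, and material limits could change the optimum.

## Appendix I: Proofs of the lemmas in Sections II and IV

### A. Proof of Lemma II.1

Sort the $x_j$ increasingly and translate them so that $0$ is a median. Let $\tilde x_j$ be $x_j$ clipped to $[-1,1]$. Put $e_j:=|x_j-\tilde x_j|$ and

$$d_{jl}:=|x_j-x_l|-|\tilde x_j-\tilde x_l|\in[0,e_j+e_l].$$

By concavity,

$$\psi(x_j-x_l)\le\psi(\tilde x_j-\tilde x_l)+d_{jl}\big(1-2|\tilde x_j-\tilde x_l|\big).$$

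The mean of $d_{jl}$ is at most $2[e]$. If $x_jx_l\le0$, then $d_{jl}|\tilde x_j-\tilde x_l|\ge e_j+e_l$. Each $j$ has at least $N/2$ such partners, so the mean of $d_{jl}|\tilde x_j-\tilde x_l|$ is at least $[e]$. Hence clipping does not decrease the mean of $\psi$.

Let $\gamma_j:=(2j-N-1)/N$. The mean of $|\tilde x_j-\tilde x_l|$ is $2[\gamma\tilde x]$, and $[\gamma^2]=(1-N^{-2})/3$. Completing the square gives

$$\frac1{N^2}\sum_{j,l}\psi(\tilde x_j-\tilde x_l)=\frac{1-N^{-2}}6-2[\beta^2],\qquad \beta_j:=\tilde x_j-[\tilde x]-\frac{\gamma_j}2 .$$

Thus $\delta\ge2[\beta^2]\ge0$. If $|x_j-x_l|\le\eta$, then either $|j-l|\le3\eta N$ or one of $|\beta_j|,|\beta_l|$ exceeds $\eta$. Counting the first kind of pair and applying Chebyshev's inequality to the second proves the last claim. ∎

### B. Proof of Lemma IV.2

We split the impulse response into two travelling, diffusing pulses, as is standard for viscoelastic waves [13].

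*Step 1: The impulse response.* Place mass $i$ at $x=i-\frac12$. Extend $g$ to an even, $2N$-periodic function on $\mathbb Z+\frac12$. The corresponding solution on the infinite chain has zero strain at $j=0$ and $j=N$, so it restricts to the solution of (13). Therefore

$$y_j(t)=\sum_x\int_0^th(j-x,t-\tau)\,g_x(\tau)\,d\tau,\qquad h(z,t)=\frac\nu{2\pi}\int_{-\pi}^\pi\mathbf i\omega\,G(\xi,t)\,e^{\mathbf i\xi z}\,d\xi .$$

Here $\omega=2\sin(\xi/2)$, and $G$ solves $G_{tt}+\nu\omega^2G_t+\omega^2G=0$ with $G(\xi,0)=1$ and $G_t(\xi,0)=-\nu\omega^2$.

For $|\xi|<\min(1,1/\nu)$, we have $G=\alpha(\xi)e^{\lambda(\xi)t}+\alpha(-\xi)e^{\lambda(-\xi)t}$, where

$$\lambda=-\frac{\nu\omega^2}2+\mathbf i\omega\sqrt{1-\nu^2\omega^2/4},\qquad \alpha=\frac12+\frac{\mathbf i\nu\omega}{4\sqrt{1-\nu^2\omega^2/4}} .$$

Choose a smooth even cutoff $\chi$, supported in this interval and equal to $1$ near $0$. Put $\Lambda:=\lambda-\mathbf i\xi$ and define the real function

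$$\Gamma(\eta,t):=\frac\nu{2\pi}\int\chi\,\mathbf i\omega\,\alpha\,e^{\Lambda t}e^{\mathbf i\xi\eta}\,d\xi,\qquad\eta\in\mathbb R .$$

Then

$$h(z,t)=\Gamma(t+z,t)-\Gamma(t-z,t)+h^\sharp(z,t),\qquad |h^\sharp|\le\frac{Ce^{-ct}}{1+z^2}.$$

The bound on $h^\sharp$ follows from two integrations by parts. Indeed, $(1-\chi)\omega Ge^{\mathbf i\xi/2}$ is smooth and $2\pi$-periodic, and the oscillator is uniformly exponentially stable on its support.

*Step 2: Kernel bounds.* Let $\sigma:=\sqrt{1+t}$. On the support of $\chi$,

$$\Re\Lambda\le-c\xi^2,\qquad |\Lambda|\le C\xi^2,\qquad |\partial_\xi\Lambda|\le C|\xi|,\qquad |\partial_\xi^2\Lambda|\le C.$$

For $l=0,1,2$, the $l$th $\xi$-derivative of $\chi\omega\alpha e^{\Lambda t}$ is thus bounded by $C\sigma^{l-1}e^{-c\sigma^2\xi^2}$. Multiplying this symbol by $\Lambda$ or by $\xi^2$ gains a factor $\sigma^{-2}$. Two integrations by parts yield

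$$|\Gamma|+\sigma^2\big(|\partial_t\Gamma|+|\partial_\eta^2\Gamma|\big)\le\frac{C\sigma^{-2}}{1+\eta^2/\sigma^2}.$$

Summing over any translate of $\mathbb Z$ in $\eta$ gives

$$\sum|\Gamma|\le C\sigma^{-1},\qquad \sum\big(|\partial_t\Gamma|+|\partial_\eta^2\Gamma|\big)\le C\sigma^{-3}. \tag{17}$$

*Step 3: Part a).* Since $g$ is even in $x$, the $\Gamma$ terms contribute $R(t+j,t)-R(t-j,t)$ to $y_j(t)$, where

$$R(\eta,t):=\sum_x\int_0^t\Gamma(\eta-\tau-x,\,t-\tau)\,g_x(\tau)\,d\tau .$$

For $t_*=2Nr$, define the $2N$-periodic function

$$R_r(\eta):=\sum_x\int_0^{(t_*-2N)^+}\Gamma(\eta-\tau-x,\,t_*-\tau)\,g_x(\tau)\,d\tau .$$

Take $t\in[t_*,t_*+4N]$ and put $u=t-\tau$. A source time omitted from $R_r$ has $u\le6N$, and we use the first bound in (17). A retained source time has $u\ge2N$ and $t_*-\tau\ge u/3$, and we use the bound on $\partial_t\Gamma$. Including $h^\sharp$, we obtain

$$\big[|y(t)-R_r(t+\cdot)+R_r(t-\cdot)|\big]\le\int_0^te(t-\tau)\,[|g(\tau)|]\,d\tau,$$

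where

$$e(u)=C\Big((1+u)^{-1/2}\mathbf 1_{u\le6N}+Nu^{-3/2}\mathbf 1_{u\ge2N}+e^{-cu}\Big).$$

Since $\int_0^\infty e\le C\sqrt N$, integration in $t$ proves the first claim. The same $R_r$ serves two consecutive windows, which proves the second.

*Step 4: Part b).* By (17), the second difference of $h(\cdot,t)$ at spacing $l$ has $\ell^1$ norm at most $C\min(\sigma^{-1},l^2\sigma^{-3})+Ce^{-ct}$. Its time integral is at most $Cl$.

*Step 5: Part c).* Expand a unit impulse at one mass in the orthonormal modes of the finite chain. Each coefficient is at most $\sqrt{2/N}$, and the nonzero frequencies are $2\sin(\pi l/2N)$, $1\le l<N$. Step 1 gives $|G|\le Ce^{-c\omega^2t}$ for all $\xi$. The strain-rate response therefore has $\ell^2$ norm at most $C(1+t)^{-3/4}e^{-ct/N^2}$. Multiplying by $\sqrt N$ bounds its $\ell^1$ norm, whose time integral is then at most $CN$. ∎

### C. Proof of Lemma IV.3

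For a $2N$-periodic $R$ and a function $\Psi$, the substitution $t\mapsto t+j$ gives

$$\frac1{2N}\int_0^{2N}\frac1N\sum_{j=0}^{N-1}\Psi\big(R(t+j)-R(t-j)\big)\,dt=\frac12\int_0^2\frac1{N^2}\sum_{j,l=0}^{N-1}\Psi\big(R(\tau+2j)-R(\tau+2l)\big)\,d\tau. \tag{18}$$

Take $\Psi=\psi$. Since $\psi(0)=0$, Lemma II.1 gives $\langle\psi(y^\circ)\rangle\le1/6$. The first claim follows from

$$fy-y^2\le\psi(y^\circ)+3|y-y^\circ|-(|y|-fy).$$

Under the additional hypotheses, $\langle|y|-fy\rangle\to0$ and $\langle\psi(y^\circ)\rangle\to1/6$. The deficits in Lemma II.1 thus tend to zero on average. Apply (18) to the indicator of $[-2\eta,2\eta]$ to get $\langle\mathbf 1_{|y^\circ|\le2\eta}\rangle\le12\eta+o(1)$. Markov's inequality transfers this bound to $\langle\mathbf 1_{|y|\le\eta}\rangle$. Finally, average

$$|f-\operatorname{sgn}y|\le2\cdot\mathbf 1_{|y|\le\eta}+(|y|-fy)/\eta$$

and let $\eta\to0$. ∎

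## Appendix II: Proof of Theorem V.1

Take $T$ to be the end of a cycle. Note that $\rho V_0=\pi/(3\nu\kappa)$ and $\mu\le\kappa/\pi$. It suffices to treat horizons with $\langle v\rangle\le3/(\nu\kappa)$, since on all others $\langle v\rangle$ exceeds the right side of (16).

### A. Modal estimates

Let $x_i=i-\frac12$ and $c_k(i):=\cos(k\kappa x_i)$. Then $Dc_k=-\omega_kd_k$ and $D^\top d_k=-\omega_kc_k$. For $0\le k\le2M$, put

$$X_k:=[vc_k],\qquad Z_k:=X_k-\mathbf i[sd_k].$$

This agrees with (8), and $Z_0=[v]$. By (4),

$$Z_k'=\mathbf i\omega_kZ_k+F_k,\qquad F_k:=\big[(D^\top(f-a)-\varphi)\,c_k\big]=\omega_k[(a-f)d_k]-[\varphi c_k]. \tag{19}$$

The viscous term is $\omega_k[ad_k]=-\nu\omega_k^2X_k$. For $k\ge1$, (19) is therefore a damped oscillator with $\nu\omega_k\le1$. Its propagator has norm at most $Ce^{-\nu\omega_k^2t/2}$, and its external forcing is at most $\omega_k+[|\varphi|]$. With (12), we obtain

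$$\langle|Z_k|\rangle\preceq\frac C{k\kappa}\quad(1\le k\le2M),\qquad \langle|Z_0|\rangle\le\langle v\rangle+2\langle v^-\rangle\preceq\frac C\kappa+2v_1. \tag{20}$$

Set $G_k:=Z_k'-\mathbf ik\kappa Z_k$. Since $|\omega_k-k\kappa|\le(k\kappa)^3/24$, equations (12), (19) and (20) give $\langle|G_k|\rangle\preceq CM\kappa$. For $t\in I_r$,

$$\big|Z_k(t)-e^{\mathbf ik\kappa(t-t_r)}Z_k(t_r)\big|\le\int_{I_r}|G_k|. \tag{21}$$

As $|I_r|\le3\pi/\kappa$, the time average of the right side of (21) is $\preceq CM$. In particular,

$$\frac1T\sum_r|I_r|\,|Z_k(t_r)|\preceq\langle|Z_k|\rangle+CM. \tag{22}$$

### B. The storage function

On $I_r$, define the ideal phase $\theta(t):=\theta_r+\kappa(t-t_r)$. It satisfies $|\theta-\vartheta|\le2\pi\varepsilon$. Define

$$w_i:=\frac{W(\theta+\kappa x_i)+W(\theta-\kappa x_i)}{\nu\kappa^2}\ \ge0,\qquad U:=\frac1{\nu\kappa^2}\Big(\frac{2\pi^2}3Z_0+4J(\theta)\Big).$$

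By (1),

$$\nu\kappa^2w=\frac{2\pi^2}3-4\sum_{k=1}^MK_kk^{-2}\cos(k\theta)\,c_k .$$

Between resets, (19) therefore gives

$$U'=[fDw]-[aDw]-[\varphi w]+O\Big(\kappa\sum_{k=1}^Mk|Z_k|\Big).$$

By (20), the last term has mean absolute value $\preceq CM$.

At a reset, some unit lies within $\kappa/2$ of a maximizer of $J$, and $|\partial_\theta^2J|\le\sum_{k=1}^M|Z_k|$. Thus $U$ drops by at most $C\sum_{k=1}^M|Z_k(t_r)|$. By (20) and (22), the total drop per unit time is $\preceq CM$. Since $U=O(\sqrt t)$,

$$\langle fDw\rangle\preceq\langle aDw\rangle+\langle\varphi w\rangle+CM. \tag{23}$$

We estimate the three averages in turn.

### C. The actuator term

Taylor's theorem and $|W''|\le M$ give

$$\nu\kappa(Dw)_j=W'(\vartheta+\kappa j)-W'(\vartheta-\kappa j)+O\big(M(\kappa+\varepsilon)\big).$$

The control (10) equals the sign of $S(\vartheta+\kappa j)-S(\vartheta-\kappa j)$ almost everywhere. To check this, take $\beta\in(0,\pi)$. The difference $S(\vartheta+\beta)-S(\vartheta-\beta)$ equals $2\pi-2\beta$ if $\cos\vartheta>\cos\beta$, and $-2\beta$ if $\cos\vartheta<\cos\beta$. It is odd and $2\pi$-periodic in $\beta$.

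Over one revolution, the mean absolute value of this difference at $\beta=\kappa j$ is $4\pi u(1-u)$, where $u$ is the fractional part of $nj/N$. Averaging over $j$ gives a Riemann sum equal to $2\pi/3+O(\kappa)$. By (2),

$$\nu\kappa\langle fDw\rangle\ge\frac{2\pi}3-CM^{-1/2}-CM(\kappa+\varepsilon). \tag{24}$$

### D. The friction term

We have $w\ge0$, $\varphi\le\mu$, and $[c_k]=0$ for $1\le k\le M$. Hence

$$[\varphi w]\le\mu[w]=\frac{\pi\rho}{3\nu\kappa}. \tag{25}$$

### E. The viscous term

Using $D^\top Dc_k=\omega_k^2c_k$,

$$[aDw]=-4\sum_{k=1}^MK_kX_k\cos k\theta+O\Big(\kappa^2\sum_{k=1}^Mk^2|Z_k|\Big).$$

The error has mean absolute value $\preceq CM^2\kappa\le CM$.

Now let $H_i:=K(\theta+\kappa x_i)K(\theta-\kappa x_i)$, so that $0\le H_i\le(M+1)^2$. Expanding the product gives

$$[vH]=[v]+4\sum_{k=1}^MK_kX_k\cos k\theta+\mathcal N,\qquad \mathcal N:=\sum_{0<|p|,|q|\le M}K_pK_q\,e^{\mathbf i(p+q)\theta}X_{|p-q|}.$$

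Since $[vH]\ge-(M+1)^2[v^-]$, it follows that

$$\langle aDw\rangle\preceq\langle v\rangle+\langle\mathcal N\rangle+(M+1)^2v_1+CM. \tag{26}$$

Every term of $\mathcal N$ is nonresonant, because $|p+q|\ne|p-q|$ when $pq\ne0$. In such a term, put $k=|p-q|$ and replace $X_k$ by $\Re\big(e^{\mathbf ik\kappa(t-t_r)}Z_k(t_r)\big)$. By (21), this costs $\preceq CM$ on average. The resulting expression integrates to zero over a time $T_0$, so its integral over $I_r$ is at most $\varepsilon T_0|Z_k(t_r)|$ in modulus. By (20) and (22),

$$|\langle\mathcal N\rangle|\preceq CM^2\big(\varepsilon/\kappa+\varepsilon v_1+M\big). \tag{27}$$

Combining (23)–(27) yields

$$\frac{\pi(2-\rho)}{3\nu\kappa}\preceq\langle v\rangle+\frac C\kappa\Big(M^{-1/2}+M^2\varepsilon+M^3\kappa(1+v_1)\Big),$$

which is (16). ∎

## Appendix III: Proof of Theorem VI.1

For each member of the sequence, take any multiple $T$ of $2N$ so large that the terms hidden by $\preceq$ are negligible, $\langle|\varphi|\rangle\le3\mu$, and $\langle v\rangle\ge V^--1$. By (11),

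$$\nu\langle\varphi v\rangle\ge\tfrac16-o(1). \tag{28}$$

We use the elementary inequality

$$|f-\tilde f|\le|f-\operatorname{sgn}y|+|\tilde f-\operatorname{sgn}\tilde y|+2\cdot\mathbf 1_{|y|\le\eta}+2|y-\tilde y|/\eta. \tag{29}$$

*Step 1: The control follows the backward response.* Let $y$ be as in (15). It is $o(1)$-free because $\mu\sqrt N\to0$. By (15) and (28), both final conclusions of Lemma IV.3 hold for $y$. Also $\langle y^2\rangle\le\langle fy\rangle$, so $\langle|y|\rangle\le1$.

*Step 2: The control varies slowly along the body.* Choose integers $L$ with $\sqrt N/L\to0$ and $\mu L\to0$. Extend $y$ and $f$ oddly and $2N$-periodically. Let $\Omega(l)$ be the space-time mean of $|y_{j+l}-y_j|$, so that $\Omega\le2$.

We follow the usual proof of Marchaud's inequality. The identity

$$2(y_{j+l}-y_j)=(y_{j+2l}-y_j)-(y_{j+2l}-2y_{j+l}+y_j)$$

and Lemma IV.2b) give $\Omega(l)\le\frac12\Omega(2l)+C\mu l$. Iterating $r$ times,

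$$\Omega(l)\le2^{1-r}+Cr\mu l .$$

Since $r$ is arbitrary, $\max_{l\le L}\Omega(l)\to0$. By (29) and Step 1, the mean of $|f_{j+l}-f_j|$ tends to zero, uniformly for $|l|\le L$.

Let $\bar f_j$ be the average of $f_{j+l}$ over $|l|\le L$. It vanishes at $j=0$ and $j=N$, and

$$\langle(f-\bar f)^2\rangle\to0,\qquad |(D^\top\bar f)_i|\le1/L .$$

*Step 3: The actual strain rate is almost free.* Regard $\varphi$ as a given input in (4). By linearity, $a=a^{(0)}+a^{(1)}+a^{(2)}$, with the following parts.

- $a^{(0)}$ is the unforced response to the initial state. It is square integrable on $[0,\infty)$, so its mean is negligible for large $T$.
- $a^{(1)}$ is the response from rest to the actuation $f-\bar f$. The energy balance gives $\langle(a^{(1)})^2\rangle\le\langle(f-\bar f)^2\rangle\to0$.
- $a^{(2)}$ is the response (13) to $g=D^\top\bar f-\varphi$. Here $\sqrt N\langle|g|\rangle\le\sqrt N(1/L+3\mu)\to0$.

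By Lemma IV.2a), $a$ is $o(1)$-free, and the mean of $|a(t+2N)-a(t)|$ over $[0,T-2N]$ tends to zero.

*Step 4: Conclusion.* By (11) and (28), $\langle fa-a^2\rangle\ge\frac16-o(1)$. Lemma IV.3 now applies to $a$ and proves a). Applying (29) with $y=a(t)$ and $\tilde y=a(t+2N)$ gives the periodicity of $f$.

These conclusions hold for every sufficiently large multiple $T$ of $2N$. The integrands are nonnegative, so the stated upper limits follow. ∎

## Appendix IV: Proof of Theorem VII.1

Fix $M$ and a smooth $\chi:[0,1]\to[0,1]$ that vanishes near both endpoints. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $M$ and $\chi$. Let $B$ be the zero-mean antiderivative of $W-\pi^2/3$, and put

$$\hat w(x,t):=\frac{\chi(x/N)\,B(\kappa(t+x))}{\nu\kappa^3},\qquad w:=\frac{\pi^2}{3\nu\kappa^2}+\partial_t\hat w .$$

We sample both functions at $x_i=i-\frac12$. The quantity $\nu\kappa^2w$ is a convex combination of $\pi^2/3$ and $W$, so $w\ge0$.

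With $z:=D\hat w$, we have $z'=Dw$, and (4) gives

$$[vw+sz]'=[fDw]-[aDw]-[\varphi w]+\big[v\,(\partial_t^2\hat w+D^\top D\hat w)\big].$$

The left side averages to zero. Since $\hat w$ vanishes near the ends, $-D^\top D$ acts on it as the ordinary second difference. Taylor's theorem and $\kappa^2N\to\infty$ give, uniformly,

$$\partial_t^2\hat w+D^\top D\hat w=O\big(\kappa+(\kappa^2N)^{-1}\big)=o(1),$$

$$\nu D^\top Dw=\chi(1-K)+o(1),\qquad \nu\kappa Dw=\chi W'+o(1).$$

Here $K$ and $W'$ are evaluated at $\kappa(t+x)$, with $x$ the position of the mass or link.

By Lemma IV.1, $\langle|v|\rangle\preceq O(1/\mu)$. Since $0\le1-\chi(1-K)\le M+1$,

$$\langle aDw\rangle\preceq\langle v\rangle+(M+1)v_1+o(1/\mu).$$

Next, $\langle\varphi w\rangle\le\mu\langle w\rangle\preceq\mu\pi^2/(3\nu\kappa^2)$. Finally, $f_j=\operatorname{sgn}S(\kappa(t+j))$ almost everywhere, and $|S|$ has mean $\pi/2$. By (2),

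$$\nu\kappa\liminf_{T\to\infty}\langle fDw\rangle\ge\Big(\frac\pi2-2M^{-1/2}\Big)\int_0^1\chi-o(1).$$

Substituting $\mu/\kappa=3/(4\pi)$ and using $\mu v_1\to0$, we obtain

$$\nu\mu V^-\ge\Big(\frac38-CM^{-1/2}\Big)\int_0^1\chi-\frac3{16}-o(1).$$

The control does not depend on $M$ or $\chi$. Letting $M\to\infty$ and $\int\chi\to1$ proves the theorem. ∎
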